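# The Price of Topics: Optimal Polynomial-Time Regret for Single Topic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a polynomial-time online learner can predict three-word documents when every prediction must itself be a topic model. We use the squared Frobenius loss and drifting topic priors of SpectralLeader (Yu et al., 2017). Without the requirement, averaging the past documents has $n$-step regret $O(\log n)$. With it, we show that the best regret is $n/\log^3 n$, up to powers of $\log\log n$. If the learner may use only as many topics as the source, $K=\lceil\log^\kappa n\rceil$ with $1<\kappa<3$, the best regret is $\Theta(n/K)$. In the worst case over $K$, it is $n/(\log n)^{1+o(1)}$. Our upper bounds need no conditioning assumption and do not depend on the vocabulary size. Our lower bounds assume the randomized exponential time hypothesis, and hold for i.i.d. documents from linearly independent topics.

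## 1 Introduction

A topic model both predicts documents and explains them, through a list of word distributions that a person can inspect. The explanation is often the reason for choosing the model. It is therefore natural to ask how much predictive accuracy an efficient learner must give up to provide one.

Yu et al. [1] cast online learning of single topic models as regret minimization. Their algorithm, SpectralLeader, decomposes a third-order moment tensor at every step. They prove logarithmic regret when all past moments are known exactly, and give an asymptotic argument for sampled documents. Under their loss, however, the plain average of the observed tensors already has regret $O(\log n)$ [16, Chapter 3]. So the decomposition is needed only to obtain topics. It succeeds when the topics are well conditioned, although prediction requires no such assumption.

We call a learner *proper* if it always predicts with an explicit topic model, and *$K$-proper* if that model has at most as many topics as the source. We determine the best regret of such learners in polynomial time. The lower bounds assume the randomized exponential time hypothesis (rETH).

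| Allowed prediction | Best regret in polynomial time |
|---|---|
| Any tensor | $O(\log n)$, standard |
| Any topic model, worst case over $K$ | $n/\log^3 n$, up to powers of $\log\log n$ |
| At most $K=\lceil\log^\kappa n\rceil$ topics, $1<\kappa<3$ | $\Theta(n/K)$ |
| At most $K$ topics, worst case over $K$ | $n/(\log n)^{1+o(1)}$ |

The table rests on four results. First, we give a proper learner, SpectralCells, with regret $O(n(\log\log n/\log n)^3)$. Its core is a new method for optimizing a cubic form over the simplex. Second, we give a $K$-proper learner, TopicHedge, for small $K$. Third, we prove that the exponent $3$ is optimal, using a satisfiability instance whose solutions are hidden from any three words. Finally, we prove that a limit of $K$ topics forces regret $\Omega(n/K)$, although the source has an exact $K$-topic description.

## 2 Related Work

Spectral methods [2] and anchor-word methods [3] recover topics at a cost that is polynomial in a condition number. Methods for arbitrary topics use documents of about $2K$ words [4, 5]. Exact nonnegative tensor decomposition has recent algorithms whose exponent is quadratic in the rank, given some decomposition as input [14].

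The closest algorithmic work concerns polynomial optimization to additive error $\epsilon$. Grid search over a $D$-dimensional simplex takes time $D^{O(1/\epsilon)}$ [6]. For objectives of unit Frobenius norm, one can instead enumerate a few spectral directions [7, 8]. Such objectives have seen much recent progress [9, 10]. In particular, Bernasconi and Malavolta [9] handle general convex sets, with time $\mathrm{poly}(D)\exp(\tilde O(\epsilon^{-2}))$ in the bilinear case. Inside our learner, costs of these two kinds would give regret of about $n/\log^2 n$ and $n/\log n$. We apply spectral truncation separately within each cell of a coarse grid. This takes time $(D/\epsilon)^{O(\epsilon^{-2/3})}$, and we show that $2/3$ is optimal.

On the negative side, maximum likelihood for topic models [3], membership in the completely positive cone [11], and best rank-two nonnegative approximation [13] are NP-hard. Tensor rank is hard to approximate under ETH [12]. These results do not give our rates, which require data drawn exactly from a topic model and a tight relation between instance size and Frobenius error. Tight computational bounds on regret are known in other problems, such as online local learning [15].

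We borrow several tools. The upper bounds use Maurey's sampling argument [17], the Frank–Wolfe method [18], exponential weights [16], and trimmed dynamic programming [19]. The first lower bound uses the Motzkin–Straus theorem [20], Chaum's private summation [21], and consistency checks between private views [22]. Broadbent and Grilo [23] used locally simulatable proofs in a similar way for quantum marginals. The second lower bound uses a gadget with two tilings, in the spirit of Holyer [24].

## 3 Topic Models as Tensors

Let $[d]$ be the vocabulary. A *topic* on $V\subseteq[d]$ is a probability vector supported on $V$. A *topic model* is a tensor
$$M=\sum_i\omega_i\,u_i^{\otimes3},$$
where the $u_i$ are topics and $\omega$ is a probability vector. We write $\mathcal M(V)$ for the set of topic models on $V$, and $\mathcal M_K(V)$ for those with at most $K$ topics. We omit $V$ when it is the whole vocabulary. Algorithms represent a model by its list of weights and topics.

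We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_1$ for the sum of absolute entries. The restrictions $u|_V$ and $M|_V$ set to zero every entry that involves a word outside $V$. Logarithms have base 2.

A probability tensor has norm at most 1, and any two are at squared distance at most 2. Vectors in the unit ball satisfy
$$\|u^{\otimes3}-v^{\otimes3}\|\le3\|u-v\|.\tag{1}$$

## 4 Proper Online Learning for Topic Models

We use the setting of [1]. A *stream* has $K$ unknown topics $u_1,\dots,u_K$ and arbitrary priors $\omega_1,\dots,\omega_n$, fixed in advance. Document $t$ is a triple of words, encoded as a one-hot tensor $X_t$. The documents are independent, with means $P_t=\sum_i\omega_{t,i}u_i^{\otimes3}$.

The learner knows $n$, $d$ and $K$. It predicts $\hat M_t$ before seeing $X_t$. With $\ell_t(M)=\|X_t-M\|^2$ and $\bar M=\frac1n\sum_tP_t$, its regret is
$$R(n)=\sum_{t=1}^n\mathbb E\big[\ell_t(\hat M_t)-\ell_t(\bar M)\big]=\sum_{t=1}^n\Big(\mathbb E\|\hat M_t-P_t\|^2-\|\bar M-P_t\|^2\Big).\tag{2}$$

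A learner is *proper* if it always outputs a member of $\mathcal M$ as an explicit list. It is *$K$-proper* if that list has at most $K$ topics. It is *efficient* if its total running time is polynomial in $n+d+K$. Learners may be randomized.

Our lower bounds use only *anchored streams*. In such a stream, the prior is constant and positive, $d\le2K$, and every topic has a word that no other topic uses. In particular, the topics are linearly independent.

## 5 Algorithms SpectralCells and TopicHedge

Both algorithms have an accuracy parameter $\delta$, where $1/\delta\ge2$ is an integer. Both work on small vocabularies and spread any leftover probability over the *filler words* $Z=[\min\{d,\delta^{-2}\}]$. For $V\supseteq Z$, let
$$\phi_V(u)=u|_V+\big(1-\|u|_V\|_1\big)\frac{\mathbf 1_Z}{|Z|}.$$
We apply $\phi_V$ to a model by applying it to each topic.

**Algorithm 1: SpectralCells**, with an integer $s\ge2$ and $\delta=s^{-3}$.

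1. Split time into blocks of $1/\delta$ steps. Let $M_1$ be any one-topic model.
2. Throughout block $b$, predict $M_b$.
3. Let $Y_b$ be the average of the block's documents. Let $V_b$ consist of their words and $Z$.
4. Fit a model $Q_b\in\mathcal M(V_b)$ to $Y_b$ by Lemma 4.
5. Set $M_{b+1}=(1-\delta)M_b+\delta Q_b$.

Line 4 adds topics one at a time, and finds each by the cell search of Lemma 3. In the *$K$-proper variant*, line 2 draws $K$ topics independently from $M_b$ according to their weights, and predicts their uniform mixture.

Drawing topics is too crude when $K$ is small. The second algorithm instead treats a net of $K$-topic models as experts. It does not know which words will occur, so it builds the net on placeholders.

**Algorithm 2: TopicHedge**, for $K\le1/\delta$.

1. Let $H=\delta^{-4}$. Form a vocabulary from $Z$ and $\min\{3H,d-|Z|\}$ placeholders.
2. By Lemma 5, compute a $\sqrt\delta$-net $\mathcal N$ of the $K$-topic models on this vocabulary.
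3. Split time into epochs of $H$ steps. At the start of each epoch, reset the expert weights and free all placeholders.
4. At each step, expert $Q\in\mathcal N$ replaces assigned placeholders by their words. It spreads the mass of free placeholders uniformly over $Z$.
5. Predict with an expert drawn by exponential weights.
6. After seeing the document, update the weights. Assign a free placeholder to each word outside $Z$ that is new in this epoch.

## 6 Analysis

Sections 6.1 and 6.2 bound the regret of the two algorithms. Sections 6.3 and 6.4 prove the lower bounds. Supporting lemmas are in Section 6.5.

### 6.1 Regret of SpectralCells

**Theorem 1.** *SpectralCells runs in time $s^{O(s)}\mathrm{poly}(n,d,K)$ and has $R(n)=O(n/s^3+s^6)$ on every stream. For $s=\lfloor\log n/\log\log n\rfloor$, it is efficient and*
$$R(n)=O\!\left(n\Big(\frac{\log\log n}{\log n}\Big)^3\right).$$
*The regret of its $K$-proper variant is larger by at most $n/K$.*

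*Proof.* The running time follows from Lemma 4, since $|V_b|\le4s^6$.

Let $\bar P_b\in\mathcal M$ be the average of $P_t$ over a full block $b$. By Lemma 2, the distance from $Y_b$ to $\mathcal M(V_b)$ is at most $\|Y_b-\bar P_b\|+3\delta$. Lemma 4 and the triangle inequality give $\|Q_b-\bar P_b\|\le2\|Y_b-\bar P_b\|+O(\sqrt\delta)$. Hence, by Lemma 1,
$$\mathbb E\|Q_b-\bar P_b\|^2=O(\delta).\tag{3}$$

We must show that the regret depends on the square of this error, even when the priors drift. Let $D_b=M_b-\bar M$. By (2), the regret in block $b$ is $1/\delta$ times the expectation of
$$\begin{aligned}\|M_b-\bar P_b\|^2-\|\bar M-\bar P_b\|^2&=2\langle M_b-\bar P_b,D_b\rangle-\|D_b\|^2\\&\le2\langle M_b-Q_b,D_b\rangle+\|Q_b-\bar P_b\|^2.\end{aligned}$$
The inequality is $2\langle x,y\rangle-\|y\|^2\le\|x\|^2$. Since $D_{b+1}=D_b-\delta(M_b-Q_b)$,
$$2\langle M_b-Q_b,D_b\rangle\le\frac{\|D_b\|^2-\|D_{b+1}\|^2}{\delta}+2\delta.$$
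Sum over the at most $\delta n$ full blocks and use (3). An incomplete block costs at most $2/\delta$. Thus $R(n)=O(\delta n+\delta^{-2})$.

In the $K$-proper variant, the prediction has conditional mean $M_b$. Its conditional variance is at most $1/K$ by Lemma 1. So each term of (2) grows by at most $1/K$. ∎

### 6.2 Regret of TopicHedge

**Theorem 2.** *For $K\le1/\delta$, TopicHedge is $K$-proper, runs in time $\exp(O(\delta^{-1}\log^3(1/\delta)))\,\mathrm{poly}(n,d)$, and has $R(n)=O(\delta n+\delta^{-4})$ on every stream. Consequently, there is an efficient $K$-proper learner that, for all $d$ and $K$, has*
$$R(n)=O\!\left(n\cdot\min\Big\{\frac{(\log\log n)^3}{\log n},\ \frac1K+\Big(\frac{\log\log n}{\log n}\Big)^3\Big\}\right).$$

*Proof.* The running time follows from Lemma 5.

Fix the documents of a full epoch. Extend the final assignment of placeholders to an injection into $[d]\setminus Z$. This identifies $\mathcal N$ with a $\sqrt\delta$-net of $\mathcal M_K(V)$, where $V$ contains $Z$ and all words of the epoch. At step $t$, expert $Q$ predicts $\phi_{V_t}(Q)$, where $V_t$ consists of $Z$ and the words seen earlier in the epoch.

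The losses lie in $[0,2]$. So the expected loss of exponential weights exceeds that of the best expert by $O(\sqrt{H\log|\mathcal N|})=O(\delta H)$ [16, Chapter 2].

The loss $\ell_t(M)=1-2\langle X_t,M\rangle+\|M\|^2$ is 4-Lipschitz on the unit ball. By Lemma 2,
$$\ell_t(\phi_{V_t}(Q))\le\ell_t(Q|_{V_t})+12\delta\le\ell_t(Q)+12\delta+2\langle X_t,Q\rangle\,\mathbb 1\{X_t\text{ has a word outside }V_t\}.$$
The documents for which the indicator equals 1 are distinct triples. The entries of $Q$ sum to 1, so the last term contributes at most 2 over the epoch.

Let $Y$ and $\bar P\in\mathcal M_K$ be the epoch averages of $X_t$ and $P_t$. Choose $Q\in\mathcal N$ within $\sqrt\delta$ of $\phi_V(\bar P)$. By Lemma 2,
$$\sum_t\big(\ell_t(Q)-\ell_t(\bar M)\big)=H\big(\|Q-Y\|^2-\|\bar M-Y\|^2\big)\le H\big(\sqrt\delta+3\delta+\|\bar P-Y\|\big)^2.$$
This has expectation $O(\delta H)$ by Lemma 1. Summing over epochs, and charging $2H$ for an incomplete one, proves the first claim.

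For the second claim, take $1/\delta=\lceil\log n/(\log\log n)^3\rceil$. Use TopicHedge if $K\le1/\delta$, and the $K$-proper variant of SpectralCells otherwise. ∎

### 6.3 Lower Bound for Any Number of Topics

The hypothesis rETH states that, for some $a>0$, no bounded-error randomized algorithm decides 3SAT with $m$ clauses in time $2^{am}$. By sparsification [27], it does not matter whether one counts clauses or variables.

We use Dinur's quasilinear PCP theorem [25], followed by the standard degree reduction [26], in the following form. There are a rational constant $\gamma>0$ and a polynomial-time reduction from 3SAT with $m$ clauses to formulas with $N$ clauses, $m\le N\le m(\log m)^{O(1)}$, such that:

- Each clause has three distinct variables, and each variable occurs $O(1)$ times.
- Satisfiable formulas map to satisfiable formulas.
- Unsatisfiable formulas map to *far* formulas, in which every assignment violates at least $\gamma N$ clauses.

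Under rETH, there is therefore a constant $c_0$ such that satisfiable and far formulas cannot be distinguished in randomized time
$$\exp\big(N/(\log N)^{c_0}\big).\tag{4}$$

**Theorem 3.** *Assume rETH. There is a constant $c$ with the following property. Fix a rational $\kappa>3$ and let $K=\lceil\log^\kappa n\rceil$. For every efficient proper learner, there are infinitely many $n$ for which some anchored stream forces*
$$R(n)\ge\frac{n}{(\log n)^3(\log\log n)^c}.$$
*Under the weaker assumption $\mathrm{NP}\ne\mathrm{RP}$, no efficient proper learner has regret $\mathrm{poly}(d,K)\,n^{1-\eta}$ for a constant $\eta>0$.*

*Proof.* Given a formula, we build a source whose topics encode a satisfying assignment, but whose documents can be generated without knowing one. Bits are added modulo 2.

*Vocabulary.* Represent each variable as the sum of four *shares*. For a literal $a$, let $a_1,\dots,a_4$ be the shares of its variable, with the first flipped if the literal is positive. Then $\sum_ia_i=1$ exactly when $a$ is false. So a clause $C=a\vee b\vee c$ is satisfied exactly when
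$$\sum_{i,j,k\in[4]}a_ib_jc_k=0.\tag{5}$$

Create a *site* $p=(C,i,j,k)$ for each term, giving $S=64N$ sites. For each unordered pair of sites of the same clause, create a *mask* bit $r_{pq}$. Site $p$ sees its three shares and its 63 masks. A *view* of $p$ is an assignment to these bits that satisfies
$$\sum_{q\ne p}r_{pq}=a_ib_jc_k.\tag{6}$$
The words are all pairs of a site and one of its views, together with a special word $\star$. There are $d_0=O(N)$ words.

Two words *conflict* if they give different values to some bit. Let $G$ be the adjacency matrix of the conflict graph on the words other than $\star$. This graph has bounded degree.

*Documents.* Draw three independent tokens. Each is $\star$ with probability $1/2$, and a uniform site otherwise. Give independent uniform values to the shares seen by the drawn sites. Then choose the masks they see uniformly, subject to their equations (6). Output the three resulting words. This takes polynomial time. Let $P$ be the distribution of the output.

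*If the formula is satisfiable, then $P\in\mathcal M$.* Fix a satisfying assignment. Draw all shares uniformly subject to their sums, and then all masks uniformly subject to (6). Such masks exist. Indeed, edge bits on a connected graph realize every vector of vertex parities with even sum, and (5) says that the sum is even. Define the random topic
$$u=\frac12e_\star+\frac1{2S}\sum_pe_{(p,\text{ view of }p)}.\tag{7}$$

We claim that $P=\mathbb E[u^{\otimes3}]$. Fix at most three sites. They see at most three shares of each variable, so the shares they see are independent and uniform.

Given all shares, the masks are uniform on an affine space. The masks seen by our sites are therefore uniform on a projection of that space. This projection contains every assignment that satisfies the equations of our sites. To see this, fix such an assignment. In each clause, the remaining equations prescribe parities on a complete graph with at least 61 vertices. Their sum is even by (5), so they can be solved.

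Thus the views have the distribution used by the sampler, which proves the claim. By Carathéodory's theorem, $P$ needs at most $d_0^3$ topics.

*A linear test.* Let $\alpha=S-\gamma N$, and let $J$ be the all-ones matrix. Let $\Lambda$ be the tensor whose slice $(\star,\cdot,\cdot)$ equals $I+G-J/\alpha$ on the words other than $\star$, with all other entries zero. Then $\|\Lambda\|=O(\sqrt N)$. For $z=(z_\star,y)\ge0$,
$$\langle\Lambda,z^{\otimes3}\rangle=z_\star\big(y^\top(I+G)y-\|y\|_1^2/\alpha\big).$$
The $S$ views in (7) do not conflict. So, for a satisfiable formula,
$$\langle\Lambda,P\rangle=\frac18\Big(\frac1S-\frac1\alpha\Big)=-\Omega(N^{-3/2})\,\|\Lambda\|.\tag{8}$$

Now suppose that the formula is far. An independent set of the conflict graph has at most one view per site, and it extends to an assignment of all bits. If it contains views of all 64 sites of a clause, then summing (6) gives (5), so that clause is satisfied. Independent sets therefore have size at most $\alpha$.

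The Motzkin–Straus theorem [20] states that, for $y\ge0$, the form $y^\top(I+G)y$ is at least $\|y\|_1^2$ divided by the independence number. Hence $\langle\Lambda,M\rangle\ge0$ for every topic model $M$. This remains true on a larger vocabulary if we pad $\Lambda$ with zeros.

*The reduction.* Let $c=3c_0+4$, and suppose that a learner beats the stated bound on all anchored streams for all large $n$. Take
$$\log n=\big\lceil N/(\log N)^{c_0+1}\big\rceil.$$
For large $N$, we have $K\ge d_0^3$, and the assumed bound on $R(n)/n$ is $o(N^{-3})$. Run the learner on $n$ samples from $P$, with $d=d_0+K$. Accept if $\langle\Lambda,\hat M_t\rangle<0$ for some $t$.

A far formula is never accepted. A satisfiable formula is accepted with probability at least $2/3$, by Lemma 6 and (8). The running time is $n^{O(1)}$, which is below (4). This is a contradiction.

For the last claim, take $K=d_0^3$ and let $n$ be a large enough polynomial in $N$. The same test then runs in polynomial time and has one-sided error. ∎

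The form $-\Lambda$ also shows that the exponent $2/3$ in Lemma 3 is optimal under rETH. Its maximum over the simplex is $\Omega(N^{-3/2})\|\Lambda\|$ for satisfiable formulas, and at most 0 for far ones.

### 6.4 Lower Bound for $K$ Topics

**Theorem 4.** *Assume rETH. There is a constant $c'>0$ with the following property. Fix a rational $\kappa>1$ and let $K=\lceil\log^\kappa n\rceil$. For every efficient $K$-proper learner, there are infinitely many $n$ for which some anchored stream forces $R(n)\ge c'n/K$.*

*Proof.* Given a formula, form the usual graph on its $3N$ literal occurrences. Join occurrences in the same clause, and join complementary occurrences. The graph is simple, has maximum degree $\Delta=O(1)$, and has $|E|=\Theta(N)$ edges. If the formula is satisfiable, there is a vertex cover of size $2N$. If it is far, every cover has size at least $2N+\gamma N$.

*Construction.* Give each vertex $v$ its own set $F_v$ of four words. For each edge $e=vw$, form a *gadget* from two cycles of words, $(a_i)_{i\in\mathbb Z_6}$ and $(b_j)_{j\in\mathbb Z_6}$. Its 36 *facets* are
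$$F_{ij}=\{a_i,a_{i+1},b_j,b_{j+1}\}.$$
Identify $F_{00}$ with $F_v$ and $F_{23}$ with $F_w$. The other four words are new. Call the other 34 facets *private*. Two gadgets are either disjoint or meet in one set $F_v$.

The parity of $F_{ij}$ is that of $i+j$. Within a gadget,
$$\sum_{F\text{ even}}\mathbf 1_F^{\otimes3}=\sum_{F\text{ odd}}\mathbf 1_F^{\otimes3}=:T_e.$$
To see this, write $\mathbf 1_{F_{ij}}=x_i+x'_j$, with $x_i=e_{a_i}+e_{a_{i+1}}$ and $x'_j=e_{b_j}+e_{b_{j+1}}$. Each term of $(x_i+x'_j)^{\otimes3}$ has degree at most one in $x_i$ or in $x'_j$. Its alternating sum over that index vanishes.

Let $T=\sum_eT_e$, $P=T/\|T\|_1$, and $K_0=17|E|+2N$. The number of words is $d_0=12N+4|E|\le K_0$. If the formula is satisfiable, take a cover of size $2N$. In each gadget, use the parity class that contains $F_v$ for a covering endpoint $v$. This shows that $P\in\mathcal M_{K_0}$.

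*Claim. There is a constant $\xi\in(0,1)$ such that, if the formula is far and $K\le K_0+\gamma N/2$, then all $z_1,\dots,z_K\ge0$ satisfy*
$$\Big\|\sum_iz_i^{\otimes3}-T\Big\|^2>\xi N.$$

Suppose that the inequality fails. We round the $z_i$ to facets and extract a vertex cover. Implied constants below do not depend on $\xi$.

*Step 1: moving each vector into a facet.* Let $\mathcal S$ be the support of $T$, that is, the triples whose words lie in a common facet. Each word occurs in $O(1)$ of them, and $\|T\|^2=O(N)$.

We first show that a set $U$ with $U^3\subseteq\mathcal S$ lies in a facet. If $U$ contains a new word of some gadget, it lies in that gadget. If it meets both $F_v$ and $F_w$ with $v\ne w$, it lies in the gadget of $vw$. Otherwise it lies in a single $F_v$. So $U$ lies in one gadget. Since gadgets meet only in the sets $F_v$, any two words of $U$ share a facet of this gadget. Thus $U$ meets each 6-cycle within one edge, and lies in a facet.

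Let $q_i$ be the norm of the part of $z_i^{\otimes3}$ outside $\mathcal S$. Nonnegative tensors have nonnegative inner products, so
$$\sum_iq_i^2\le\xi N,\qquad\sum_i\|z_i\|^6\le\Big\|\sum_iz_i^{\otimes3}\Big\|^2=O(N).$$

Sort the words by decreasing value of $z_i$. Take the longest prefix that lies in a facet, and call that facet $F^{(i)}$. The prefix together with the next word contains a triple outside $\mathcal S$. So every coordinate of $z_i$ outside $F^{(i)}$ is at most $q_i^{1/3}$.

Put $y_i=z_i|_{F^{(i)}}$. The entries of $z_i^{\otimes3}-y_i^{\otimes3}$ are nonnegative, and their sum over $\mathcal S$ is at most
$$3q_i^{1/3}\sum_{(a,b,c)\in\mathcal S}z_i(b)z_i(c)=O\big(q_i^{1/3}\|z_i\|^2\big).$$
By Hölder's inequality with exponents $6,3,2$, these bounds sum to $O(\xi^{1/6}N)$. By Cauchy–Schwarz, the original error has $\ell_1$ norm $O(\sqrt\xi N)$ on $\mathcal S$. Hence
$$\Big\|\sum_iy_i^{\otimes3}-T\Big\|_1=O(\xi^{1/6}N).\tag{9}$$

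*Step 2: making each vector uniform.* Consider the linear functional
$$\psi(M)=\sum_aM_{aaa}-\sum_{a<b<c}M_{abc}.$$
It satisfies $|\psi(M)|\le\|M\|_1$. It vanishes on each $\mathbf 1_F^{\otimes3}$, and hence on $T$. If $y\ge0$ is supported on a facet $F$, with largest and smallest coordinates $\mu$ and $\nu$ on $F$, then
$$\psi(y^{\otimes3})=\frac16\sum_{\{a,b,c\}\subset F}(y_a+y_b+y_c)\big[(y_a-y_b)^2+(y_b-y_c)^2+(y_a-y_c)^2\big]\ge\frac{\mu(\mu-\nu)^2}6.$$
So (9) gives $\sum_i\mu_i(\mu_i-\nu_i)^2=O(\xi^{1/6}N)$. It also gives $\sum_i\mu_i^3=O(N)$.

Replacing $y_i$ by $\mu_i\mathbf 1_{F^{(i)}}$ changes $y_i^{\otimes3}$ by at most $192\mu_i^2(\mu_i-\nu_i)$ in $\ell_1$ norm. By Cauchy–Schwarz, we obtain weights $\lambda_F\ge0$, at most $K$ of them nonzero, with
$$\Big\|\sum_F\lambda_F\mathbf 1_F^{\otimes3}-T\Big\|_1=O(\xi^{1/12}N).\tag{10}$$

*Step 3: extracting a cover.* Let $\tau=1/(100\Delta)$. Call an edge *clean* if the error in (10) is at most $\tau$ on every triple of its gadget and of the gadgets of adjacent edges. The number $\beta$ of unclean edges is $O(\xi^{1/12}N)$.

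Consider a clean edge $e=vw$. Facets that are neighbors in the $6\times6$ torus share three words. If both facets are private, no third facet contains these words, and the corresponding entry of $T$ is 1. Hence
$$|\lambda_F+\lambda_{F'}-1|\le\tau.$$
The same holds in the gadgets of adjacent edges. So all private weights in these gadgets are at most $1+\tau$.

The torus stays connected when $F_{00}$ and $F_{23}$ are removed. Following paths of length at most 33, we see that private weights of equal parity differ by at most $33\tau$. Those of opposite parity sum to within $33\tau$ of 1. Some private weight is at least $(1-\tau)/2>33\tau$. So at least 17 private facets of $e$ have positive weight.

Suppose that $\lambda_{F_v}=0$, and pick three words of $F_v$. Their entry in $T$ is $\deg v$. Apart from $F_v$, they lie in exactly one facet of each gadget at $v$, and that facet is private. The one in the gadget of $e$ therefore has weight at least
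$$\deg v-\tau-(\deg v-1)(1+\tau)\ge0.99.$$
If also $\lambda_{F_w}=0$, then two private facets of opposite parity have total weight at least $1.98>1+33\tau$. This is impossible.

Thus $\{v:\lambda_{F_v}>0\}$ covers every clean edge, and has at least $2N+\gamma N-\beta$ elements. Counting nonzero weights gives
$$K\ge17(|E|-\beta)+2N+\gamma N-\beta=K_0+\gamma N-18\beta.$$
For a small enough constant $\xi$, this contradicts $K\le K_0+\gamma N/2$. The claim follows.

*The reduction.* Since $\|T\|_1=\Theta(N)$, the claim gives a constant $c_1>0$ such that, for a far formula and $K\le K_0+\gamma N/2$, every $K$-topic model is at distance more than $c_1N^{-1/2}$ from $P$. This also holds on a larger vocabulary, by restricting the topics.

Suppose that a learner has $R(n)<c'n/K$ on all anchored streams for all large $n$. Take $\log n=\lceil K_0^{1/\kappa}\rceil$, so that $K_0\le K\le K_0+o(N)$. Run the learner on $n$ samples from $P$, with $d=d_0+K$. Accept if some prediction is within $c_1N^{-1/2}$ of $P$.

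Far formulas are never accepted. If $c'$ is small enough, Lemma 6 shows that satisfiable formulas are accepted with probability at least $2/3$. The running time is $\exp(O(N^{1/\kappa}))$, which is below (4). ∎

Theorems 1 and 3 give the second row of the table in Section 1. Theorems 1 and 4 give the third. Theorems 2 and 4, with $\kappa$ arbitrarily close to 1, give the fourth.

### 6.5 Technical Lemmas

**Lemma 1 (Maurey [17]).** *Let $Y$ be the average of $k$ independent random vectors of norm at most 1. Then $\mathbb E\|Y-\mathbb EY\|^2\le1/k$. In particular, every probability vector or tensor is within $k^{-1/2}$ of an average of $k$ one-hot ones.*

*Proof.* The variances add, and each is at most 1. For the second statement, draw $k$ samples from the given distribution. ∎

**Lemma 2.** *Let $V\supseteq Z$ and $M\in\mathcal M$. Then $\|\phi_V(M)-M|_V\|\le3\delta$. If $Y=Y|_V$, then $\|\phi_V(M)-Y\|\le\|M-Y\|+3\delta$.*

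*Proof.* If $Z=[d]$, then $\phi_V$ is the identity. Otherwise $\|\phi_V(u)-u|_V\|\le|Z|^{-1/2}=\delta$, and (1) gives the first statement. The second follows because restriction does not increase the norm. ∎

**Lemma 3.** *Let $s\ge2$ be an integer and $\epsilon=s^{-3/2}$. Given $A\in\mathbb Q^{D\times D\times D}$, one can find a topic $u$ with*
$$\langle A,u^{\otimes3}\rangle\ge\max_{v\text{ a topic}}\langle A,v^{\otimes3}\rangle-O(\epsilon)\|A\|$$
*in time $(Ds)^{O(s)}$ times a polynomial in the input length.*

*Proof.* We may symmetrize $A$ and scale it so that $\|A\|\le1$. Let $f(u)=A(u,u,u)$.

Round each coordinate of a topic down to a multiple of $1/s$. This writes the topic as $h+l$, where $h$ takes at most $(D+1)^s$ values and $l$ lies in the *cell*
$$L_h=\{l\in[0,1/s]^D:\|l\|_1=1-\|h\|_1\}.$$
Every $l\in L_h$ has $\|l\|^2\le1/s$. With $g=A(h,h,\cdot)$ and $B=A(h,\cdot,\cdot)$,
$$f(h+l)=f(h)+3\langle g,l\rangle+3\,l^\top Bl+f(l),\qquad|f(l)|\le\epsilon.$$

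Since $\|B\|\le1$, at most $s$ eigenvalues of $B$ exceed $s^{-1/2}$ in absolute value. An approximate eigendecomposition therefore gives, in polynomial time, a rational matrix $B'=\sum_{j=1}^s\sigma_jv_jv_j^\top$ with $|\sigma_j|\le1$, $\|v_j\|\le1$, and $\|B-B'\|_{\rm op}\le2s^{-1/2}$. On the cell,
$$|l^\top(B-B')l|\le2\epsilon.$$

Cut $[-1,1]$ into closed intervals of length $s^{-2}$. Cut $L_h$ into at most $(2s^2)^s$ polytopes, according to the intervals that contain $\langle v_1,l\rangle,\dots,\langle v_s,l\rangle$. Within one polytope, $l^\top B'l$ varies by at most $s\cdot s^{-2}\cdot2s^{-1/2}=2\epsilon$. So $f(h+l)-3\langle g,l\rangle$ varies by at most $20\epsilon$.

Maximize $\langle g,l\rangle$ over each nonempty polytope of each cell by linear programming. Return the point $h+l$ with the largest value of $f$. The polytope that contains a maximizer of $f$ yields a point within $20\epsilon$ of the optimum. By (1), we can round the answer to a topic with $O(\log(Ds))$ bits per coordinate at a further cost of $O(\epsilon)$. ∎

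**Lemma 4.** *Let $\delta=s^{-3}$ and $|V|=s^{O(1)}$. Given a probability tensor $Y$ on $V$ with entries that are multiples of $\delta$, one can compute in time $s^{O(s)}$ a model $Q\in\mathcal M(V)$ with*
$$\|Q-Y\|\le\operatorname{dist}(Y,\mathcal M(V))+O(\sqrt\delta).$$

*Proof.* Start with $A_0=0$. Given $A_k$, let $u_{k+1}$ be the topic returned by Lemma 3, and set $A_{k+1}=A_k+Y-u_{k+1}^{\otimes3}$.

The point of $\mathcal M(V)$ closest to $Y$ is a mixture of tensors $v^{\otimes3}$. So Lemma 3 gives
$$\langle A_k,Y-u_{k+1}^{\otimes3}\rangle\le r\|A_k\|,\qquad r=\operatorname{dist}(Y,\mathcal M(V))+O(\sqrt\delta).$$
Hence $\|A_{k+1}\|^2\le\|A_k\|^2+2r\|A_k\|+2$. By induction, $\|A_k\|\le kr+\sqrt{2k}$. Take $k=1/\delta$ and $Q=\frac1k\sum_{i\le k}u_i^{\otimes3}$. Then $\|Q-Y\|=\|A_k\|/k\le r+\sqrt{2\delta}$. ∎

**Lemma 5.** *Let $K\le1/\delta$ and $D=\delta^{-O(1)}$. One can compute $\mathcal N\subseteq\mathcal M_K([D])$ such that every member of $\mathcal M_K([D])$ is within $\sqrt\delta$ of $\mathcal N$. Both $|\mathcal N|$ and the running time are $\exp(O(\delta^{-1}\log^3(1/\delta)))$.*

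*Proof.* Let $\rho=\sqrt\delta/(1+2\lceil\log K\rceil)$. By Lemma 1, the probability tensors are covered by $D^{O(1/\rho^2)}$ balls of radius $\rho/2$. So any set of them with pairwise distances above $\rho$ has size $D^{O(1/\rho^2)}$.

Let $\mathcal N_1$ consist of all $u^{\otimes3}$, where $u$ is an average of $\lceil9/\rho^2\rceil$ one-hot vectors. By Lemma 1 and (1), it is a $\rho$-net of $\mathcal M_1$.

For $j=2,\dots,K$, form all mixtures $\theta M+(1-\theta)M'$, where $M\in\mathcal N_{\lfloor j/2\rfloor}$, $M'\in\mathcal N_{\lceil j/2\rceil}$, and $\theta$ lies in a grid of $O(1/\rho)$ points with mesh at most $\rho/2$. Greedily select a maximal subset $\mathcal N_j$ with pairwise distances above $\rho$. Each member has at most $j$ topics. The total time is $K\cdot D^{O(1/\rho^2)}$.

Any member of $\mathcal M_j$ is a mixture of models with at most $\lfloor j/2\rfloor$ and $\lceil j/2\rceil$ topics. Replacing these by net points costs at most the larger of their two errors. Rounding $\theta$ and passing to $\mathcal N_j$ cost at most $\rho$ each. By induction, $\mathcal N_j$ has error at most $(1+2\lceil\log j\rceil)\rho$. Return $\mathcal N_K$. ∎

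**Lemma 6.** *Let $P\in\mathcal M_K([d_0])$, $d_0\le K$, and $d=d_0+K$. Suppose that a learner has $R(n)\le\theta n$ on all anchored streams with these values of $d$ and $K$. Run it on $n$ independent samples from $P$. With probability at least $2/3$, some prediction is within $4\sqrt\theta+1/n$ of $P$.*

*Proof.* By repeating topics if needed, write $P=\sum_{i=1}^K\omega_iu_i^{\otimes3}$ with all $\omega_i>0$. Let $\rho=1/(30n)$, and replace $u_i$ by $(1-\rho)u_i+\rho e_{d_0+i}$. This gives an anchored stream with mean $P'$.

On that stream, (2) reads $R(n)=\sum_t\mathbb E\|\hat M_t-P'\|^2$. By Markov's inequality, some prediction is within $4\sqrt\theta$ of $P'$ with probability at least $15/16$.

The total variation distance between $P$ and $P'$ is at most $3\rho$. So the distance between the two $n$-document streams is at most $1/10$, and $\|P-P'\|\le6\rho\le1/n$. ∎

## 7 Conclusions

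Under rETH, requiring an efficient learner to predict with a topic model raises its worst-case regret from $O(\log n)$ to about $n/\log^3n$. Limiting it to the true number of topics raises the regret further, to about $n/\log n$. For $K=\lceil\log^\kappa n\rceil$ with $\kappa>1$, the optimal exponent of $\log n$ is $\min\{\kappa,3\}$.

These results are asymptotic, and our constants are large. The anchor words in our hard streams are very rare, so the lower bounds are consistent with guarantees that depend on a condition number. They show that a proper learner cannot dispense with such a dependence, even when it is judged only by its predictions. We have not determined the optimal rate for $\kappa<1$, where Theorem 2 gives only an upper bound. The exact powers of $\log\log n$ also remain open.
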